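\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\title{Gaussian Approximation and Limit Criteria for Scheduled Traffic with Weakly Dependent Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In scheduled traffic, customer $j$ has an appointment at time $j$ and shows up at time $j+\xi_j$. Araman and Glynn proved that the arrival counting process has a Brownian scaling limit when the $\xi_j$ are independent, identically distributed (iid), positive and super-heavy tailed. We allow any real marginal law, and we let the $\xi_j$ be a stationary function of iid innovations whose dependence on innovations at lag $m$ or more, measured in probability, is $O(m^{-\beta})$ for some $\beta>1$. We show that on each interval $[0,T]$ the counting process can be coupled with a Gaussian process with error $O(T^{1/(1+\beta)}\log^{5/2}T)$. The power of $T$ is optimal, and the error is polylogarithmic if the dependence decays geometrically. For $H>1/(1+\beta)$, we deduce that fractional Brownian motion with Hurst parameter $H$ is the scaling limit if and only if the variance of the count is regularly varying with index $2H$. For iid or finite-state Markov modulated perturbations, the limit is Brownian if and only if the tail of $|\xi_0|$ is slowly varying. For first order autoregressive perturbations with tail asymptotic to $c(\log x)^{-\beta}$, the Brownian limit holds under a larger normalization when $\beta>1$, and can fail when $\beta<1$.
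\end{abstract}

\section{Introduction}

Appointment books, timetables and landing slots produce arrivals that are meant to be equally spaced but are not. The scheduled traffic model describes such a stream by moving the $j$th planned arrival by a random perturbation $\xi_j$. The perturbations are usually taken to be independent and identically distributed (iid). In practice, a long delay is often passed on to later customers, or has a cause that they share. This paper studies the large scale behavior of scheduled traffic when the perturbations may be dependent and their tails are unrestricted.

The model goes back to \citet{Winsten}. For iid positive perturbations with a Pareto-like tail of exponent in $(0,1)$, \citet{AG12} proved a functional central limit theorem (FCLT) whose limit is a fractional Brownian motion (fBM) with Hurst parameter $H<1/2$. \citet{AG23} reached the Brownian case $H=1/2$ under a tail condition that they call super-heavy. Their theorem is our starting point. Queues with finite mean perturbations are treated by \citet{ACGX}, and many-sources large deviations by \citet{DM}.

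In spatial statistics the same object is called a perturbed lattice. For iid perturbations, \citet{GS} studied the variance of the counts, \citet{HJ} connected stable perturbations to fBM, and \citet{Mastrilli} found the limit laws of smooth linear statistics. \citet{JS} showed how regular variation of the variance leads to the covariance of fBM for general hyperuniform point processes on the line. For dependent perturbations, \citet{DFHL} studied the growth of the variance, and \citet{FL} proved central limit theorems when each point remains in its own lattice cell. There are also related results in which the arrival rate grows: \citet{PW} prove an FCLT for infinite server queues with dependent service times, and \citet{CH} give strong approximations for a finite population that samples its arrival times at random. We know of no earlier FCLT for scheduled traffic with dependent perturbations of infinite mean.

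We strengthen the Brownian limit theorem of \citet{AG23} in three respects. First, independence and positivity are replaced by a weak dependence condition that involves no moments. Second, under this condition we give a pathwise Gaussian approximation on each finite horizon, in the spirit of \citet{KMT}; see Theorem~\ref{th:coupling}. Third, our conditions for the FCLT are necessary as well as sufficient. Theorem~\ref{th:fclt} states them in terms of the variance. Under further assumptions on pairs of perturbations, Theorem~\ref{th:tail} states them in terms of the tail. In the iid case, the exact condition for a Brownian limit turns out to be slow variation of the tail, which is strictly weaker than being super-heavy. Theorem~\ref{th:ar} shows that autoregressive dependence can change the order of the fluctuations, and Theorem~\ref{th:sharp} gives examples showing that our exponents are sharp.

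\section{Description of Main Results}

We take the time between appointments as the unit of time. Let $(\varepsilon_j:j\in\Z)$ be iid elements of a standard Borel space, which we call innovations, and let
\[
\xi_j=g\big((\varepsilon_{j+i}:i\in\Z)\big)
\]
for a measurable real-valued $g$. The arrival counting process is
\[
N(t)=\sum_{j\in\Z}\one(0<j+\xi_j\le t),\qquad t\ge0 .
\]
By stationarity, $\e N(n)=n$ for integers $n\geq0$. Put
\[
V(n)=\var N(n),\qquad \bar F(x)=\Pro(|\xi_0|>x),\qquad \mu(x)=\e\min(x,|\xi_0|)=\int_0^x\bar F(y)\,dy .
\]
Given constants $c_n>0$, we consider the rescaled processes
\[
X_n(t)=\frac{N(nt)-nt}{c_n},\qquad t\ge 0 .
\]
For processes, $\Rightarrow$ denotes weak convergence in $D[0,\infty)$ with the $J_1$ topology. We write $B_H$ for fBM with $\var B_H(t)=t^{2H}$, and $B=B_{1/2}$ for Brownian motion.

\citet{AG23} call the tail super-heavy if some function $a(t)\le t$ satisfies
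\begin{equation}\label{eq:sh}
\frac{\bar F(a(t))}{\bar F(t)}\to1\qquad\text{and}\qquad \frac{a(t)}{t\bar F(a(t))}\to0
\end{equation}
as $t\to\infty$. Their Theorem~1 says that if the $\xi_j$ are iid and positive and (\ref{eq:sh}) holds, then $X_n\Rightarrow B$ with $c_n^2=2n\bar F(n)$.

To measure dependence, define for integers $m\ge1$
\[
\delta(m)=\inf_{\tilde\xi}\ \e\min(1,|\xi_0-\tilde\xi|),\qquad
\eta(m)=\sum_{k\ge0}\sqrt{2^km\,\delta(2^km)},
\]
where the infimum runs over all measurable functions $\tilde\xi$ of $(\varepsilon_i:|i|<m)$. The coefficient $\delta$ quantifies approximability in probability, a notion used by \citet{PP}. Our main assumption is
\begin{equation}\label{eq:dep}
\delta(m)=O(m^{-\beta})\qquad\text{as }m\to\infty .
\end{equation}
When $\beta>1$, this gives $\eta(m)=O(m^{(1-\beta)/2})$. For iid perturbations, $\delta\equiv0$. For a finite moving average, $\delta(m)$ is eventually zero, whatever the law of the innovations.

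If $\eta(1)<\infty$, then $V(n)=O(n)$ by Lemma~\ref{lem:var} below. In that case, let $(G(n):n\ge0)$ be the centered Gaussian sequence with the same covariances as $(N(n):n\ge0)$, and extend $G$ to $[0,\infty)$ by linear interpolation. We write $\|\cdot\|_p$ for the $L^p$ norm.

\begin{theorem}\label{th:coupling}
There is an absolute constant $C$ with the following property. If $\eta(1)<\infty$, then for all integers $T\ge2$ and $m\ge1$ there is a coupling of $N$ and $G$ such that
\[
\Big\|\sup_{0\le t\le T}|N(t)-t-G(t)|\Big\|_2\le C\Big(m\log^{5/2}T+\eta(m)\sqrt T\log T+\eta(1)\sqrt{\log T}\Big).
\]
In particular, the left side can be made
\begin{itemize}
\item[(i)] $O(T^{1/(1+\beta)}\log^{5/2}T)$ if (\ref{eq:dep}) holds with $\beta>1$;
\item[(ii)] $O(\log^{7/2}T)$ if $\delta(m)$ decays geometrically;
\item[(iii)] $O(\log^{5/2}T)$ if $\delta(m)=0$ for some $m$.
\end{itemize}
\end{theorem}

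All proofs are in Section~\ref{sec:proofs}. No condition is imposed on the marginal law of $\xi_0$, so the theorem also applies when $N$ has no scaling limit. The coupling depends on $T$, and we do not claim that the powers of $\log T$ are best possible. Since the reflection map is Lipschitz in the uniform norm, the bounds carry over to the workload of a single server queue with constant service times.

Theorem~\ref{th:coupling} leads to an exact criterion for the FCLT.

\begin{theorem}\label{th:fclt}
Suppose that (\ref{eq:dep}) holds with $\beta>1$.
\begin{itemize}
\item[(i)] Let $1/(1+\beta)<H<1$. Then $X_n\Rightarrow B_H$ if and only if $V$ is regularly varying with index $2H$ and $c_n^2\sim V(n)$. In particular, $X_n\Rightarrow B$ for some choice of $c_n$ if and only if $V(n)/n$ is slowly varying.
\item[(ii)] If (\ref{eq:dep}) holds for every $\beta$, and $X_n\Rightarrow Y$ where $Y$ is not the zero process, then $Y$ is a positive multiple of $B_H$ for some $H\in(0,1/2]$.
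\end{itemize}
\end{theorem}

The criterion can be checked from the laws of pairs. Let $\xi'$ be an independent copy of $\xi_0$, and put
\begin{equation}\label{eq:gamma}
\gamma_k(n)=\e\min(n,|k+\xi'-\xi_0|)-\e\min(n,|k+\xi_k-\xi_0|),\qquad k\in\Z .
\end{equation}
Lemma~\ref{lem:var} shows that, when $\eta(1)<\infty$,
\begin{equation}\label{eq:V}
V(n)^{1/2}=\Big(\gamma_0(n)+2\sum_{k\ge1}\gamma_k(n)\Big)^{1/2}+O(1).
\end{equation}
We use this to pass from the variance to the tail. Let $\kappa_k$ be the maximal correlation of $\xi_0$ and $\xi_k$, that is, the supremum of the correlations between square integrable functions of the two variables.

\begin{theorem}\label{th:tail}
Suppose that (\ref{eq:dep}) holds with $\beta>1$, that $\e|\xi_0|=\infty$, that $\sum_{k\ge1}\kappa_k<\infty$, and that the limits
\[
\theta_k=\lim_{n\to\infty}\frac{\e\min(n,|\xi_k-\xi_0|)}{\mu(n)},\qquad k\ge1,
\]
exist. Then $\sigma^2=2+2\sum_{k\ge1}(2-\theta_k)$ lies in $[2,\infty)$. For $1/(1+\beta)<H\le1/2$, we have $X_n\Rightarrow B_H$ for some choice of $c_n$ if and only if $\bar F$ is regularly varying with index $2H-1$. One can then take
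\[
c_n^2=\frac{\sigma^2}{2H}\,n\bar F(n).
\]
\end{theorem}

The proof shows that $\theta_k$ exists and equals $2$ whenever
\begin{equation}\label{eq:nocluster}
\Pro(|\xi_0|>x,\ |\xi_k|>x)=o(\bar F(x))\qquad\text{as }x\to\infty .
\end{equation}
Thus the constant $2$ of the iid theory persists if large perturbations do not cluster, and clustering can only increase it.

Call the perturbations \emph{Markov modulated} if, given a stationary irreducible aperiodic Markov chain on a finite set, they are independent and the law of $\xi_j$ is determined by the state at time $j$. A chain with one state gives the iid case. For this class the classification of limits in $D[0,\infty)$ is complete.

\begin{corollary}\label{cor:iid}
Let the perturbations be iid or Markov modulated, with arbitrary laws on $\R$. Then $X_n$ has a nonzero weak limit for some choice of $c_n$ if and only if $\bar F$ is regularly varying with index $-\alpha$ for some $\alpha\in[0,1)$. In that case $X_n\Rightarrow B_{(1-\alpha)/2}$ with $c_n^2=2n\bar F(n)/(1-\alpha)$. A Brownian limit occurs if and only if $\bar F$ is slowly varying.
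\end{corollary}

Condition (\ref{eq:sh}) implies slow variation, as \citet{AG23} note. The converse is false. Indeed, (\ref{eq:sh}) forces $a(t)\le t\bar F(t)$ for large $t$, and hence $\bar F(t\bar F(t))/\bar F(t)\to1$. For the slowly varying tail $\bar F(t)=\exp(-(\log t)^{3/4})$, this ratio tends to infinity.

We next consider delays that are inherited from one customer to the next. Let the innovations be real with $\e\log(1+|\varepsilon_0|)<\infty$, let $0<|\rho|<1$, and put
\begin{equation}\label{eq:ar}
\xi_j=\rho\,\xi_{j-1}+\varepsilon_j=\sum_{i\ge0}\rho^i\varepsilon_{j-i}.
\end{equation}

\begin{theorem}\label{th:ar}
In the model (\ref{eq:ar}), suppose that $\bar F$ is slowly varying and that $\bar F(x)=O((\log x)^{-\beta})$ for some $\beta>1$. Then $X_n\Rightarrow B$ with
\[
c_n^2=2n\sum_{k\ge0}\bar F(n|\rho|^{-k}).
\]
\end{theorem}

For the super-heavy tail $\bar F(x)\sim c(\log x)^{-\beta}$ with $\beta>1$, this gives
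\[
c_n^2\sim 2n\bar F(n)\cdot\frac{\log n}{(\beta-1)\log(1/|\rho|)} .
\]
So any nonzero $\rho$, however small, multiplies the variance by a factor of order $\log n$.

Our last result shows that the power of $T$ in Theorem~\ref{th:coupling}(i) cannot be lowered, that Theorem~\ref{th:ar} does not extend to $\beta<1$, and that Theorem~\ref{th:fclt}(i) fails at $H=1/(1+\beta)$.

\begin{theorem}\label{th:sharp}
\begin{itemize}
\item[(i)] In (\ref{eq:ar}), let $0<\rho<1$ and $\Pro(\varepsilon_0>e^x)=x^{-1-\beta}$ for $x\ge1$, where $\beta>0$. Then $\bar F(x)\sim(\log x)^{-\beta}/(\beta\log(1/\rho))$, and (\ref{eq:dep}) holds. If $\beta>1$, there is a $c>0$ such that, for all large $T$ and every coupling,
\[
\Pro\Big(\sup_{0\le t\le T}|N(t)-t-G(t)|\ge c\,T^{1/(1+\beta)}\Big)\ge c .
\]
If $\beta<1$, no choice of $c_n$ gives $X_n\Rightarrow B$.
\item[(ii)] Let $\beta>1$ and $H=1/(1+\beta)$. There are perturbations satisfying (\ref{eq:dep}) for which $V(n)\sim n^{2H}/H$, but no choice of $c_n$ gives $X_n\Rightarrow B_H$.
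\end{itemize}
\end{theorem}

\section{Proof of Main Results}\label{sec:proofs}

We write $|\cdot|$ for the Euclidean length of a vector or the cardinality of a set. For a random vector $z$, $\|z\|_p$ is the $L^p$ norm of $|z|$. In Section~\ref{sec:coupling}, $C$ denotes an absolute constant that may change from line to line. After that it may depend on the law of the perturbations. The standard facts on regular variation that we use are in \citet[Chapter~1]{BGT}.

\subsection{Proof of Theorem~\ref{th:coupling}}\label{sec:coupling}

We first couple a sum of locally dependent vectors with a Gaussian vector, with an error in each direction that does not depend on the dimension. We then apply this to the vector of arrival counts in dyadic intervals.

Two moment inequalities are needed, both for $p\ge2$. If the $z_i$ are independent centered vectors in $\R^d$ with $|z_i|\le b$, then \citep{Pinelis}
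\begin{equation}\label{eq:bern}
\Big\|\sum_iz_i\Big\|_p\le C\Big(p\sum_i\e|z_i|^2\Big)^{1/2}+Cpb .
\end{equation}
If $M$ is a continuous real martingale with $M(0)=0$ and quadratic variation $[M]$, then \citep{CK}
\begin{equation}\label{eq:bdg}
\|M(t)\|_p\le C\sqrt p\,\big\|[M](t)^{1/2}\big\|_p .
\end{equation}

\begin{proposition}\label{prop:vec}
Let $(\zeta_i:i\in\Z)$ be independent elements of standard Borel spaces, and let $U_i=f_i(\zeta_{i-1},\zeta_i)\in\R^d$. Suppose that $|U_i|\le1$ and $\sum_i\e|U_i|\le e^p$, where $p\ge2$. Then $U=\sum_iU_i$ can be coupled with a Gaussian vector $Z$ of the same mean and covariance so that
\[
\|\langle u,U-Z\rangle\|_p\le Cp^{3/2}|u|\qquad\text{for all }u\in\R^d .
\]
\end{proposition}

The proof embeds $U$ in a continuous martingale and replaces the instantaneous covariance by its mean. This idea is due to \citet{EMZ}, who used it to bound the Euclidean Wasserstein distance for iid sums. Here a Wright--Fisher embedding preserves the local dependence, and a Lyapunov equation gives the bound in each direction.

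\begin{proof}
By tightness and Fatou's lemma, the conclusion is preserved under $L^2$ limits of $U$. We can truncate the sum, and then take conditional expectations given finite partitions of the ranges of the $\zeta_i$. Neither operation affects the hypotheses. We may therefore assume that only finitely many $f_i$ are nonzero and that each $\zeta_i$ takes finitely many values. The construction below does not involve $u$, and in the estimates we take $|u|=1$.

\emph{Step 1: the embedding.} Let $\pi_i=(\pi_i(r,a))$, $r\ge0$, be independent neutral Wright--Fisher diffusions, with $\pi_i(0,\cdot)$ equal to the law of $\zeta_i$; see \citet[Chapter~10]{EK}. Thus $\pi_i$ is a continuous martingale with values in the set of probability vectors, and
\[
d[\pi_i(\cdot,a),\pi_i(\cdot,b)](r)=\big(\pi_i(r,a)\one(a=b)-\pi_i(r,a)\pi_i(r,b)\big)\,dr .
\]
It\^o's formula gives
\begin{equation}\label{eq:wf}
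\e\,\pi_i(r,a)\pi_i(r,b)=e^{-r}\pi_i(0,a)\pi_i(0,b)+(1-e^{-r})\pi_i(0,a)\one(a=b).
\end{equation}
Hence the martingale limit of $\pi_i(r,\cdot)$ is a point mass. Its location has law $\pi_i(0,\cdot)$, and we take it to be $\zeta_i$. The conditional expectation of $U_i$ given the diffusions up to time $r$ is
\[
U_i(r)=\sum_{a,b}f_i(a,b)\,\pi_{i-1}(r,a)\,\pi_i(r,b).
\]
Put $U(r)=\sum_iU_i(r)$.

By (\ref{eq:wf}), $\e|U_i(r)|^2$ is a combination, with nonnegative coefficients, of
\[
|\e U_i|^2,\qquad \e|\e(U_i\mid\zeta_{i-1})|^2,\qquad \e|\e(U_i\mid\zeta_i)|^2,\qquad \e|U_i|^2 .
\]
The last coefficient is $(1-e^{-r})^2$. Therefore $\e|U_i-U_i(r)|^2\le2e^{-r}\e|U_i|^2$, and $\sum_i\e|U_i-U_i(p)|^2\le2$. The vectors $U_i-U_i(p)$ are centered, bounded by $2$, and independent within each parity class of $i$. By (\ref{eq:bern}),
\begin{equation}\label{eq:rest}
\|U-U(p)\|_2\le C,\qquad \|U-U(p)\|_p\le Cp .
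\end{equation}

The matrix quadratic variation of $U(r)$ has density $\Sigma(r)=\sum_iA_i(r)$. Here $A_i(r)$ is the covariance matrix, when $a$ is drawn from $\pi_i(r,\cdot)$, of the vector
\[
\sum_bf_i(b,a)\pi_{i-1}(r,b)+\sum_bf_{i+1}(a,b)\pi_{i+1}(r,b).
\]
This vector has length at most $2$, so $0\preceq A_i(r)\preceq4I$. The $A_i(r)$ are independent within each residue class of $i$ modulo $3$.

\emph{Step 2: the fluctuation of the covariance.} Fix $r$ and omit it from the notation. Define the deterministic matrix $K=\e\Sigma+pI$ and the random symmetric matrix
\[
S=\int_0^\infty e^{-sK}(\Sigma-\e\Sigma)e^{-sK}\,ds .
\]
Then $KS+SK=\Sigma-\e\Sigma$, and so
\begin{equation}\label{eq:lyap}
(I+S)K(I+S)=\Sigma+pI+SKS .
\end{equation}
We claim that
\begin{equation}\label{eq:key}
\|K^{1/2}Su\|_p\le C\sqrt p .
\end{equation}
Write $u_s=e^{-sK}u$. Then $K^{1/2}Su=\sum_i(z_i-\e z_i)$, where
\[
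z_i=\int_0^\infty K^{1/2}e^{-sK}A_iu_s\,ds .
\]
The operator norms of $K^{1/2}e^{-sK}$ and $Ke^{-sK}$ are at most $s^{-1/2}$ and $s^{-1}$, respectively. Since $|u_s|\le e^{-ps}$, we get $|z_i|\le Cp^{-1/2}$. Hilbert's integral inequality gives
\[
|z_i|^2\le\int_0^\infty\!\!\int_0^\infty\frac{|A_iu_s|\,|A_iu_{s'}|}{s+s'}\,ds\,ds'
\le C\int_0^\infty|A_iu_s|^2\,ds\le C\int_0^\infty\langle u_s,A_iu_s\rangle\,ds .
\]
Because $\sum_i\e A_i\preceq K$, it follows that
\[
\sum_i\e|z_i|^2\le C\int_0^\infty\langle u,Ke^{-2sK}u\rangle\,ds\le C .
\]
Applying (\ref{eq:bern}) to each of the three residue classes proves (\ref{eq:key}).

\emph{Step 3: the coupling.} Let $W'$ and $W''$ be standard Brownian motions in $\R^d$, independent of each other and of the diffusions. Consider the martingale
\[
M(r)=U(r)-\e U+\sqrt p\,W'(r)+\int_0^rSK^{1/2}\,dW'' .
\]
By (\ref{eq:lyap}), its quadratic variation has density $(I+S)K(I+S)$. The representation theorem for continuous martingales \citep[Theorem~II.7.1$'$]{IW} provides, on an extension of the probability space, a standard Brownian motion $W$ with $M(r)=\int_0^r(I+S)K^{1/2}\,dW$.

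Since $K$ is deterministic, $\int_0^pK^{1/2}\,dW$ is Gaussian with covariance $\cov U(p)+p^2I$. After a further extension, we can write it as $Z_1+pZ_2$, where $Z_1$ and $Z_2$ are centered Gaussian vectors with covariances $\cov U(p)$ and $I$. Let $Z_3$ be an independent centered Gaussian vector with covariance $\cov(U-U(p))$, and put $Z=\e U+Z_1+Z_3$. Martingale increments are orthogonal, so $Z$ has the required law. Moreover,
\[
U-Z=(U-U(p))-Z_3+pZ_2-\sqrt p\,W'(p)+\int_0^pSK^{1/2}\,dW-\int_0^pSK^{1/2}\,dW'' .
\]
Take the inner product with $u$. The first four terms have $L^p$ norm at most $Cp^{3/2}$, by (\ref{eq:rest}) and the moments of the normal law. By (\ref{eq:bdg}), Minkowski's inequality and (\ref{eq:key}), each of the last two has $L^p$ norm at most
\[
C\sqrt p\,\Big(\int_0^p\|K(r)^{1/2}S(r)u\|_p^2\,dr\Big)^{1/2}\le Cp^{3/2}.\qedhere
\]
\end{proof}

To apply the proposition we approximate the perturbations by functions of finitely many innovations, as \citet{BLW} do for partial sums. Choose a function $\xi_0^{(m)}$ of $(\varepsilon_i:|i|<m)$ with
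\[
\e\min(1,|\xi_0-\xi_0^{(m)}|)\le2\delta(m),
\]
and let $\xi_j^{(m)}$ be its shifts. This is possible even if $\delta(m)=0$, since $\xi_0$ is then almost surely equal to such a function.

We also smooth the counts. Put $\Lambda(x)=(1-|x|)^+$. For a finite set $J\subset\Z$, define
\[
\phi_J(y)=\sum_{n\in J}\Lambda(y-n),\qquad Q(J)=\sum_j\phi_J(j+\xi_j),\qquad Q_m(J)=\sum_j\phi_J(j+\xi_j^{(m)}).
\]
The integer translates of $\Lambda$ sum to one. Hence $0\le\phi_J\le1$, and for all real $x,x'$,
\begin{equation}\label{eq:tent}
\sum_j\phi_J(j+x)=|J|,\qquad\sum_j|\phi_J(j+x)-\phi_J(j+x')|\le2|J|\min(1,|x-x'|).
\end{equation}
With $J_n=\{1,\dots,n\}$, we have $|\one(0<y\le n)-\phi_{J_n}(y)|\le\Lambda(y)+\Lambda(y-n)$. Therefore
\begin{equation}\label{eq:NQ}
|N(n)-Q(J_n)|\le Q(\{0\})+Q(\{n\}).
\end{equation}

\begin{lemma}\label{lem:var}
Suppose that $A=1+\eta(1)<\infty$. Then
\begin{equation}\label{eq:Qm}
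\|Q(J)-Q_m(J)\|_2\le6\eta(m)|J|^{1/2},\qquad \big\|Q(J)-|J|\big\|_2\le6A|J|^{1/2},
\end{equation}
and $V(n)\le CA^2n$. Furthermore, $|\gamma_k(n)|\le8n\,\delta(\lceil k/2\rceil)$ for $k\ge1$, and (\ref{eq:V}) holds.
\end{lemma}

\begin{proof}
By (\ref{eq:tent}) and stationarity, $Q(J)$ and $Q_m(J)$ have mean $|J|$, and $Q_m(J)\to Q(J)$ in $L^1$. The summands of $Q_{2m}(J)-Q_m(J)$ are bounded by one, and their absolute means add up to at most $8|J|\delta(m)$. They are independent within each residue class modulo $4m$. Hence
\[
\|Q_{2m}(J)-Q_m(J)\|_2^2\le32m|J|\delta(m).
\]
Summing the square roots along $m,2m,4m,\dots$ gives the first bound in (\ref{eq:Qm}). The second follows because $Q_1(J)$ has independent summands, so that $\var Q_1(J)\le|J|$. Together with (\ref{eq:NQ}), this gives $V(n)\le CA^2n$.

Let $I_j(x)=\one(0<x+j+\xi_j\le n)$. Two intervals of length $n$ whose left endpoints differ by $y$ overlap in length $n-\min(n,|y|)$. Therefore
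\begin{equation}\label{eq:gcov}
\gamma_k(n)=\int_\R\cov(I_0(x),I_k(x))\,dx=\gamma_{-k}(n).
\end{equation}
Let $k\ge1$ and $m=\lceil k/2\rceil$, so that $\xi_0^{(m)}$ and $\xi_k^{(m)}$ are independent. Replacing $\xi_j$ by $\xi_j^{(m)}$ changes $I_j$ by at most $4n\delta(m)$ in $L^1(dx\otimes\Pro)$. Hence
\[
\int_\R|\cov(I_0(x),I_k(x))|\,dx\le8n\,\delta(\lceil k/2\rceil).
\]
These bounds are summable in $k$, because $\sum_l2^l\delta(2^l)\le\eta(1)^2$. Thus, with $N^x=\sum_jI_j(x)$,
\[
\sum_{k\in\Z}\gamma_k(n)=\int_0^1\var N^x\,dx .
\]
For $0\le x\le1$ we have $|N^x-N(n)|\le Q(\{-1,0\})+Q(\{n-1,n\})$, and the right side has $L^2$ norm at most $CA$. This proves (\ref{eq:V}).
\end{proof}

We now prove the theorem. Let $L=\lceil\log_2(T+1)\rceil$, and let $\mathcal D$ be the family of dyadic subintervals of $\{0,\dots,2^L-1\}$, including singletons. Put $\Phi(y)=(\phi_J(y):J\in\mathcal D)$, and regard $Q$ and $Q_m$ as vectors indexed by $\mathcal D$. There are $L+1$ levels, each consisting of disjoint intervals, so
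\[
|\Phi(y)|^2\le L+1,\qquad\sum_j\e|\Phi(j+\xi_j^{(m)})|\le\sum_{J\in\mathcal D}|J|=(L+1)2^L .
\]
Set $b=2m\sqrt{L+1}$ and
\[
\zeta_i=(\varepsilon_j:(2i-1)m\le j<(2i+1)m),\qquad U_i=b^{-1}\sum_{j=2(i-1)m}^{2im-1}\Phi(j+\xi_j^{(m)}).
\]
These satisfy the hypotheses of Proposition~\ref{prop:vec} with $p=2L$, and $Q_m=b\sum_iU_i$. We obtain a Gaussian vector $Z_m$ with the mean and covariance of $Q_m$ such that
\[
\|\langle u,Q_m-Z_m\rangle\|_{2L}\le CmL^2|u|\qquad\text{for all }u .
\]
Using regular conditional distributions, extend $Q_m$ to the full arrival process. Likewise, extend $Z_m$ to a Gaussian family $(Z_m,Z,(n+G(n))_{n\ge0})$ with the same means and covariances as $(Q_m,Q,(N(n))_{n\ge0})$. By (\ref{eq:Qm}),
\begin{equation}\label{eq:trunc}
\|Z-Z_m\|_2=\|Q-Q_m\|_2\le C\eta(m)\sqrt{LT}.
\end{equation}

Every integer interval $J\subset\{0,\dots,2^L-1\}$ is a disjoint union of at most $2L$ members of $\mathcal D$. Let $u_J$ be the indicator vector of such a decomposition. Then $|u_J|^2\le2L$ and $\langle u_J,Q\rangle=Q(J)$. Put
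\[
Z(J)=\langle u_J,Z\rangle,\qquad \Delta=\max_J|Q(J)-Z(J)| .
\]
There are at most $4^L$ intervals, so taking the maximum costs a factor of at most $2$ in the $L^{2L}$ norm. With (\ref{eq:trunc}) and the Cauchy--Schwarz inequality, this gives
\[
\|\Delta\|_2\le CmL^{5/2}+C\eta(m)\sqrt T\,L .
\]
By (\ref{eq:NQ}), for $1\le n\le T$,
\[
|N(n)-n-G(n)|\le3\Delta+|Z(\{0\})|+|Z(\{n\})|+|Z(J_n)-n-G(n)| .
\]
The last three terms are absolute values of Gaussian variables. Their second moments equal those of $Q(\{0\})$, $Q(\{n\})$ and $Q(J_n)-N(n)$, which are at most $CA^2$. Their maxima over $n\le T$ therefore have $L^2$ norm at most $CA\sqrt L$.

Finally, $N$ is monotone. Passing from integer to real times thus adds at most $1+\max_{n<T}|G(n+1)-G(n)|$, which also has $L^2$ norm at most $CA\sqrt L$. This proves the inequality in the theorem. For (i), take $m=\lceil T^{1/(1+\beta)}\rceil$. For (ii), take $m=\lceil c\log T\rceil$ with $c$ large. For (iii), take $m$ fixed. \qed

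\subsection{Proof of Theorem~\ref{th:fclt}}\label{sec:fclt}

If $c_n$ is regularly varying with index greater than $1/(1+\beta)$, then Theorem~\ref{th:coupling}(i) gives, for each integer $T$, couplings under which
\begin{equation}\label{eq:close}
\sup_{0\le t\le T}|X_n(t)-G(nt)/c_n|\to0\qquad\text{in probability.}
\end{equation}

\emph{Sufficiency in (i).} Suppose that $V$ is regularly varying with index $2H$ and $c_n^2\sim V(n)$. For integers $k$ and $l$,
\[
\cov(G(k),G(l))=\tfrac12\big(V(k)+V(l)-V(|k-l|)\big).
\]
So the finite-dimensional distributions of $G(n\,\cdot)/c_n$ converge to those of $B_H$. By Potter's bounds, $V(k)/V(n)\le C_T(k/n)^H$ for $1\le k\le nT$ and all large $n$. Since $G$ is interpolated linearly, it follows that
\[
\e\,|G(nt)-G(ns)|^2/c_n^2\le C_T|t-s|^H,\qquad 0\le s,t\le T .
\]
The increments are Gaussian, so Kolmogorov's criterion applied to a high moment gives tightness in $C[0,T]$. By (\ref{eq:close}), $X_n\Rightarrow B_H$.

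\emph{Regular variation of $c_n$.} Suppose that $X_n\Rightarrow Y$, where $Y$ is not the zero process. We show that $c_n$ is regularly varying with a positive index. The argument is of the type introduced by \citet{Lamperti}, and uses only the stationarity of the perturbations.

The increments of $N(t)-t$ are stationary under integer shifts. Hence $Y(s+\cdot)-Y(s)$ has the law of $Y$ whenever $Y$ is almost surely continuous at $s$. All but countably many $s$ have this property. Every $t>0$ is a sum of two such points, so $Y$ has no fixed discontinuity and has stationary increments.

For a path $x$, put $x^*(t)=\sup_{s\le t}|x(s)|$. Stationarity of the increments shows that $Y^*(t)$ is not almost surely zero for any $t>0$. We have
\[
X^*_{\lfloor nt\rfloor}(1)\Rightarrow Y^*(1),\qquad
\frac{c_{\lfloor nt\rfloor}}{c_n}X^*_{\lfloor nt\rfloor}(1)=X_n^*(\lfloor nt\rfloor/n)\Rightarrow Y^*(t).
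\]
It follows that $c_{\lfloor nt\rfloor}/c_n$ has a limit in $(0,\infty)$ for each $t>0$. So $c_n$ is regularly varying with some index $H'$, and $Y^*(t)$ has the law of $t^{H'}Y^*(1)$. Since $Y(0)=0$ and $Y$ is right continuous, $H'>0$. If $Y=B_H$, self-similarity gives $H'=H$.

\emph{Necessity in (i), and (ii).} In either case we now have (\ref{eq:close}). Hence $Y$ is centered Gaussian and $V(n)/c_n^2\to v=\var Y(1)$. Consequently
\[
\var Y(t)=\lim_{n\to\infty}V(\lfloor nt\rfloor)/c_n^2=v\,t^{2H'} .
\]
Since $Y$ is nonzero, $v>0$. Thus $Y$ has the law of $\sqrt v\,B_{H'}$, and $V$ is regularly varying with index $2H'$. The bound $V(n)=O(n)$ forces $H'\le1/2$. In case (i), $v=1$ and $H'=H$. \qed

\subsection{Proof of Theorem~\ref{th:tail} and Corollary~\ref{cor:iid}}

For real $x$ and $y$,
\[
0\le\min(n,|x|)+\min(n,|y|)-\min(n,|x-y|)\le2\min(n,|x|,|y|).
\]
Taking expectations gives
\[
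0\le2\mu(n)-\e\min(n,|\xi_k-\xi_0|)\le2\int_0^n\Pro(|\xi_0|>x,\ |\xi_k|>x)\,dx .
\]
Since $\mu(n)\to\infty$, we see that $\theta_k\le2$, and that (\ref{eq:nocluster}) implies $\theta_k=2$. The same argument applies to the independent pair $(\xi_0,\xi')$. So, for any perturbations,
\begin{equation}\label{eq:g0}
\gamma_0(n)\le2\mu(n),\qquad\text{and}\qquad\gamma_0(n)\sim2\mu(n)\quad\text{if }\e|\xi_0|=\infty .
\end{equation}

Deleting the shift by $k$ inside the absolute values in (\ref{eq:gamma}) changes $\gamma_k(n)$ by at most $2k$. Hence $\gamma_k(n)/\mu(n)\to2-\theta_k$ for $k\ge1$. By (\ref{eq:gcov}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dom}
|\gamma_k(n)|\le\kappa_k\gamma_0(n)\le2\kappa_k\mu(n).
\end{equation}
Dominated convergence and (\ref{eq:V}) now show that $2\le\sigma^2<\infty$ and $V(n)\sim\sigma^2\mu(n)$.

By Karamata's theorem and the monotone density theorem, $\mu$ is regularly varying with index $2H>0$ if and only if $\bar F$ is regularly varying with index $2H-1$. In that case $\mu(n)\sim n\bar F(n)/(2H)$. Theorem~\ref{th:tail} follows from Theorem~\ref{th:fclt}(i).

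For the corollary, generate the modulating chain by iid random maps that move different states independently. The composition of $m$ such maps fails to be constant with geometrically small probability. Coupling from the past \citep{PrW} therefore represents the perturbations as a function of iid innovations, with $\delta(m)$ decaying geometrically. The coefficient $\kappa_k$ is at most the maximal correlation of the states at times $0$ and $k$, so it also decays geometrically.

If $\e|\xi_0|<\infty$, then $V$ is bounded by (\ref{eq:V}), (\ref{eq:g0}) and (\ref{eq:dom}). Theorem~\ref{th:fclt} then excludes a nonzero limit, and $\bar F$ cannot be regularly varying with index greater than $-1$. If $\e|\xi_0|=\infty$, let $\bar F_a$ be the tail of $|\xi_0|$ in state $a$. The probability in (\ref{eq:nocluster}) is at most $\bar F(x)\max_a\bar F_a(x)=o(\bar F(x))$. So Theorem~\ref{th:tail} applies with $\sigma^2=2$ and every $\beta>1$. Together with Theorem~\ref{th:fclt}(ii), this proves the corollary. \qed

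\subsection{Proof of Theorem~\ref{th:ar}}

Since $\xi_0-\rho^m\xi_{-m}$ depends only on $\varepsilon_{-m+1},\dots,\varepsilon_0$,
\begin{equation}\label{eq:ardelta}
\delta(m)\le\e\min(1,|\rho|^m|\xi_0|)\le|\rho|^{m/2}+\bar F(|\rho|^{-m/2})=O(m^{-\beta}).
\end{equation}
The function $x\mapsto\sum_{k\ge0}\bar F(x|\rho|^{-k})$ is finite. It is slowly varying because, for each $t>0$, we have $\bar F(ty)/\bar F(y)\to1$ uniformly in $y\ge x$ as $x\to\infty$. By Theorem~\ref{th:fclt}, it remains to show that $V(n)\sim c_n^2$.

By (\ref{eq:g0}), $\gamma_0(n)\sim2n\bar F(n)$. By Lemma~\ref{lem:var},
\[
\sum_{k>\sqrt n}|\gamma_k(n)|=O(n^{1-(\beta-1)/2})=o(n\bar F(n)).
\]
In view of (\ref{eq:V}), it is enough to prove that
\begin{equation}\label{eq:argamma}
\gamma_k(n)\sim n\bar F(s),\qquad\text{where } s=n|\rho|^{-k},
\end{equation}
uniformly in $1\le k\le\sqrt n$. All limits in the rest of this proof are uniform in that range.

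Put $R=\xi_k-\rho^k\xi_0$, and let $\xi''$ be a copy of $\xi_0$ independent of the innovations. The variables $R$, $\xi_0$ and $\xi''$ are independent, and $(k+R)/n\to0$ in probability. Since $R+\rho^k\xi''$ is an independent copy of $\xi_0$, (\ref{eq:gamma}) gives $\gamma_k(n)=n\,\e D$, where
\[
D=\Lambda\Big(\frac{k+R-(1-\rho^k)\xi_0}{n}\Big)-\Lambda\Big(\frac{k+R+\rho^k\xi''-\xi_0}{n}\Big).
\]
Let $a=4/(1-|\rho|)$. We split the expectation into four cases.

If $|\xi_0|$ and $|\xi''|$ are both at most $as$, we use $|D|\le(|\xi_0|+|\xi''|)/s$. Karamata's theorem gives
\[
\e\,|\xi_0|\one(|\xi_0|\le x)=\mu(x)-x\bar F(x)=o(x\bar F(x)),
\]
so this case contributes $o(\bar F(s))$.

The case in which both exceed $as$ has probability $o(\bar F(s))$, and $|D|\le1$.

If only $|\xi_0|$ exceeds $as$, then $|k+R|+|\xi''|\le n$ with conditional probability tending to one. Both terms of $D$ then vanish. This case also contributes $o(\bar F(s))$.

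The case in which only $|\xi''|$ exceeds $as$ has probability $(1+o(1))\bar F(s)$. On this event $|\rho^k\xi''|>4n$. Conditionally on it, the first term of $D$ tends to one and the second tends to zero in probability. This proves (\ref{eq:argamma}). \qed

\subsection{Proof of Theorem~\ref{th:sharp}}

Both parts rest on a long interval with few arrivals. Let $\ell=\lfloor T^{1/(1+\beta)}\rfloor$. Suppose that $\xi_j$ is nonnegative and depends only on $(\varepsilon_i:i\le j)$. Suppose also that there are events $E_i$ of a common probability, with $E_i$ determined by $\varepsilon_i$, such that
\begin{equation}\label{eq:E}
T\,\Pro(E_i)\to c_0\in(0,\infty),\qquad\text{and}\qquad j+\xi_j>i+\ell\ \text{ for all }j\ge i\text{ on }E_i .
\end{equation}
Let $\nu_i$ be the number of customers $j<i$ who arrive in $(i,i+\ell]$. It is independent of $E_i$, and $\e\nu_i\le\mu(\ell)=o(\ell)$. On $E_i$ we have $N(i+\ell)-N(i)=\nu_i$.

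The probability that $E_i$ occurs for some $1\le i\le T/2$ tends to $1-e^{-c_0/2}$. By Markov's inequality and a union bound, the probability that $E_i\cap\{\nu_i>\ell/2\}$ occurs for some such $i$ tends to zero. Hence
\begin{equation}\label{eq:gap}
\liminf_{T\to\infty}\Pro\big(N(i+\ell)-N(i)\le\ell/2\text{ for some }1\le i\le T/2\big)>0 .
\end{equation}

\emph{Part (i).} Put $\lambda=\log(1/\rho)$. By independence,
\[
\Pro\Big(\sup_{i\ge0}\rho^i\varepsilon_{-i}>x\Big)\sim\sum_{i\ge0}(\log x+i\lambda)^{-1-\beta}\sim\frac{(\log x)^{-\beta}}{\beta\lambda}.
\]
For $\rho<\rho_1<1$,
\[
\sup_{i\ge0}\rho^i\varepsilon_{-i}\le\xi_0\le(1-\rho/\rho_1)^{-1}\sup_{i\ge0}\rho_1^i\varepsilon_{-i}.
\]
Letting $\rho_1\downarrow\rho$ gives the stated asymptotics of $\bar F$. Then (\ref{eq:dep}) follows as in (\ref{eq:ardelta}). The events $E_i=\{\varepsilon_i>\ell\rho^{-\ell}\}$ satisfy (\ref{eq:E}), so (\ref{eq:gap}) holds.

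If $\beta>1$, then $V(\ell)\le C\ell$. Thus $\max_{i\le T}|G(i+\ell)-G(i)|$ is of order at most $\sqrt{\ell\log T}=o(\ell)$ in probability. By (\ref{eq:gap}), under any coupling the error on $[0,T]$ is at least $\ell/5$ with probability bounded away from zero.

If $\beta<1$ and $X_n\Rightarrow B$, then $c_n=n^{1/2+o(1)}$ by the second step of Section~\ref{sec:fclt}. Hence $\ell/c_T\to\infty$, and (\ref{eq:gap}) contradicts the tightness of $\sup_{t\le1}|X_T(t)|$.

\emph{Part (ii).} Let $\varepsilon_j=(y_j,w_j)$ have independent coordinates, with $\Pro(y_j>x)=x^{2H-1}$ and $\Pro(w_j>x)=x^{-1-\beta}$ for $x\ge1$. Put
\[
R_j=\sup_{i\le j}\,(w_i-(j-i)),\qquad\xi_j=y_j+R_j .
\]
A union bound gives $\Pro(R_0>x)\le Cx^{-\beta}$. For $k\ge1$ we have $R_k=\max(\tilde R_k,R_0-k)$, where $\tilde R_k\ge0$ depends only on $w_1,\dots,w_k$. Hence $\delta(m)\le\Pro(R_0>m)=O(m^{-\beta})$.

Replacing $R_0$ by an independent copy in the formula for $R_k$ turns $\xi_k$ into an independent copy of $\xi_0$. So (\ref{eq:gamma}) gives
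\[
|\gamma_k(n)|\le2\,\e\min(n,(R_0-k)^+)=2\int_k^{k+n}\Pro(R_0>x)\,dx\le C\min(k^{1-\beta},nk^{-\beta}).
\]
The sum over $k\ge1$ is $O(n^{(2-\beta)^+}\log n)$. This is $o(n^{2H})$, because $(2-\beta)(1+\beta)<2$ for $\beta>1$. Since $\e R_0<\infty$, we also have $\mu(n)\sim n^{2H}/(2H)$. By (\ref{eq:V}) and (\ref{eq:g0}), $V(n)\sim n^{2H}/H$.

Suppose that $X_n\Rightarrow B_H$. Chebyshev's inequality then forces $c_n=O(n^H)$, so $\ell/c_T$ is bounded away from zero. The events $E_i=\{w_i>\ell\}$ satisfy (\ref{eq:E}). By (\ref{eq:gap}), with probability bounded away from zero, $X_T$ falls by at least a fixed amount over a subinterval of $[0,1]$ of length $\ell/T\to0$. This is incompatible with convergence to a continuous process. \qed

\end{document}
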